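# Which Batch Failures Admit a Constant-RMR Recoverable Lock?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *recoverable mutual exclusion (RME)* problem asks for a lock that stays correct when processes crash and restart. Its cost is measured in *remote memory references (RMRs)* per passage. With standard primitives, this cost is $\Theta(\log n/\log\log n)$ if the $n$ processes crash individually, and $O(1)$ if they always crash together. Dhoked and Mittal introduced *batch failures*, in which a set of processes crashes at once. We ask which families of possible batches allow constant cost.

The answer is given by the *height* $h$ of the family: the length of the longest strictly decreasing chain of nonempty survivor sets that successive failures can produce. For deterministic algorithms that use read, write, compare-and-swap, fetch-and-store and fetch-and-increment on unbounded memory, constant RMR complexity is achievable if and only if $h$ is bounded. This holds in both the cache-coherent and the distributed shared memory model.

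We give a single lock that tolerates arbitrary crashes, does not know the family, and incurs $O(\min\{h,\log n/\log\log n\})$ RMRs per passage. It does not reclaim memory. We also prove that every family requires $\Omega(\log\log h)$ RMRs, and that some families of arbitrarily large height require at least $h-2$.

## 1 Introduction

A lock lets concurrent processes take turns at a shared resource. If memory is non-volatile, the variables of the lock outlive a crash, but the crashed process loses its registers and its place in the code. The RME problem, formulated by Golab and Ramaraju [9], is to design a lock that remains safe and live in this setting.

The cost of RME is understood in two failure models. If processes crash individually, then $\Theta(\log n/\log\log n)$ RMRs per passage are necessary and sufficient with standard primitives [2, 7, 10]. If every failure crashes the whole system, then $O(1)$ RMRs suffice [4, 8, 11]. The correctness proofs of these constant-cost locks assume that no process ever survives a failure.

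A failure may also take down some processes and spare others. Dhoked and Mittal [5] call this a *batch failure*. They state, without proof, that their adaptive lock incurs $O(\min\{F_b+\sqrt F,\log n/\log\log n\})$ RMRs after $F_b$ recent batch failures and $F$ recent individual ones. This bound grows with the number of batches, although any number of system-wide batches can be tolerated at constant cost. The shape of the batches must therefore matter, which leads to our question.

> Let $\mathcal B$ be the family of sets of processes that can crash together. For which families $\mathcal B$ can RME be solved with $O(1)$ RMRs, however many failures occur?

**Our Contributions:** Start with the set of all processes and repeatedly remove a batch, requiring each removal to leave a smaller nonempty set. The *height* $h$ of $\mathcal B$ is the largest number of sets in such a sequence. We prove the following for deterministic algorithms with unbounded memory, in both the cache-coherent (CC) and the distributed shared memory (DSM) model.

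1. **An upper bound for every family (Theorem 4.10).** There is a lock using read, write, compare-and-swap (CAS) and fetch-and-store (FAS) that is correct under arbitrary failures and incurs
$$O\big(\min\{h,\ c,\ 1+F_b+\sqrt F,\ \log n/\log\log n\}\big)$$
RMRs per passage, where $c$ is the point contention. It needs neither a failure detector nor knowledge of $\mathcal B$.

2. **A lower bound for every family (Theorem 5.5).** Any lock using these primitives and fetch-and-increment (FAI) incurs $\Omega(\log\log h)$ RMRs in some passage, even if it is designed for $\mathcal B$ alone.

3. **Optimality of the linear bound (Theorem 5.7).** For every $r$ there is a family of height at most $r+2$, on sufficiently many processes, for which any such lock incurs at least $r$ RMRs in some passage.

The first two results show that constant cost is possible exactly when the height is bounded. They also show that one lock achieves constant cost whenever any lock does. Table 1 lists some consequences.

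**Table 1.** Worst-case RMR complexity with an unlimited number of failures.

| Possible failures | Height | From earlier work | This work |
|---|---|---|---|
| All processes crash | $1$ | $O(1)$ | $O(1)$ |
| At most $s\ge1$ processes survive | $s+1$ | $O(\log n/\log\log n)$ | $O(s)$ |
| One row or column of a square grid survives | $3$ | $O(\log n/\log\log n)$ | $O(1)$ |
| A prefix $\{p_1,\dots,p_j\}$ crashes | $n$ | $O(\log n/\log\log n)$ | $\Omega(\log\log n)$ |
| One process crashes | $n$ | $\Theta(\log n/\log\log n)$ | $O(\log n/\log\log n)$ |
| Hardest family of height at most $h$ | $\le h$ | $\Omega(\log h/\log\log h)$ | $\Theta(h)$ |

Like the lock of [5], ours is a sequence of levels of constant cost. The new feature is that a process moves up only after it has *survived* the crash of another process at its own level. Reaching a high level then certifies a long chain of survivor sets.

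**Roadmap:** Section 2 gives the model and Section 3 defines height. Section 4 presents and analyzes the lock. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 lists open problems.

## 2 System Model and Problem Formulation

We use the model of [5, 9], with failures that may involve several processes.

### 2.1 System model

A set $P=\{p_1,\dots,p_n\}$ of asynchronous, deterministic processes communicates through shared variables. In one step, a process either computes locally or applies one instruction to one shared variable. The available instructions are read, write, CAS, FAS and FAI. Variables hold integers, which may encode references. Neither the number of variables nor their size is bounded.

### 2.2 Process execution model

Each process cycles through five segments: the non-critical section (NCS), Recover, Enter, the critical section (CS) and Exit. Only Recover, Enter and Exit access the variables of the lock. We treat a move between segments as a local step. *Acquiring* a lock means executing Recover and then Enter, and *releasing* it means executing Exit.

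A *passage* begins when a process starts Recover, and ends when it completes Exit or crashes. A process without a pending request is *idle*. When an idle process starts Recover, it issues a *request*. The request is *satisfied* when the process next completes Exit. The passages in between form a *super-passage*.

### 2.3 Failure model

A *failure* is an event that crashes a nonempty set of processes, called its *batch*. These processes return to the NCS with their private variables reset. Shared variables are unaffected, and no process is notified. An idle process that crashes remains idle, and idle processes never have to take steps.

A *history* is a sequence of steps and failures. A *failure model* is a family $\mathcal B$ of batches. A *$\mathcal B$-history* is a history in which the batch of every failure belongs to $\mathcal B$.

### 2.4 Problem definition

A history is *fair* if every process with a pending request keeps taking steps and every execution of the CS ends. An RME algorithm for $\mathcal B$ satisfies the following in all $\mathcal B$-histories.

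- **Mutual Exclusion (ME).** Two processes are never in the CS together.
- **Starvation Freedom (SF).** In a fair history with finitely many failures, every request is satisfied.
- **Bounded Critical Section Reentry (BCSR).** A process that crashes in the CS returns to it within a bounded number of consecutive crash-free steps of its own.

ME and BCSR imply that no other process enters the CS between such a crash and the reentry [12]. We say that the crashed process still *holds* the lock during that period.

An algorithm has **Bounded Exit (BE)** if a process completes Exit within a bounded number of its own steps unless it crashes. **Bounded Recovery (BR)** is the same condition for Recover.

### 2.5 Performance measures

In the CC model, caches are initially empty. An instruction is an RMR unless it reads a variable of which the process has a valid cached copy. Every instruction other than a read invalidates the cached copies of its variable.

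In the DSM model, each variable is *local* to at most one process, and an instruction is an RMR if its variable is not local to the caller. In the CC model we regard no variable as local.

Let $\mathrm{rmr}(\mathcal B)$ be the least $R$ such that some RME algorithm for $\mathcal B$ incurs at most $R$ RMRs in every passage of every $\mathcal B$-history. All our statements hold in each of the two memory models.

We also use three notions from [5, 6]. The *point contention* of a super-passage is the largest number of requests pending at one time during it. The *consequence interval* of a failure lasts from the failure until all requests pending at that moment have been satisfied. A failure is *recent* for a super-passage if its consequence interval overlaps that super-passage.

## 3 The Height of a Failure Model

**Definition 3.1 (height).** The *height* $h(\mathcal B)$ is the largest $h$ for which there are processes $q_1,\dots,q_h$ and batches $B_1,\dots,B_{h-1}\in\mathcal B$ with
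$$q_j\in B_j\quad\text{and}\quad q_{j+1},\dots,q_h\notin B_j\qquad(1\le j<h).$$

Equivalently, $h(\mathcal B)$ is the largest number of sets in a chain
$$P=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_{h-1}\neq\emptyset,\qquad S_j=S_{j-1}\setminus B_j,\quad B_j\in\mathcal B .$$
Indeed, the processes of Definition 3.1 witness that the inclusions are strict and that the last set is nonempty. Conversely, given a chain, choose $q_j\in S_{j-1}\setminus S_j$ and $q_h\in S_{h-1}$.

Small height does not require few survivors. Suppose that the processes run on many machines, and every failure takes down all but at most $s$ machines. Then the height is at most $s+1$, whatever the number and size of the machines.

Large height does not require independent failures. In the *nested* model, the batches are the sets $\{p_1,\dots,p_j\}$. Of any two processes, one cannot crash without the other, yet the height is $n$.

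## 4 A Height-Adaptive Recoverable Lock

We call our algorithm H-Lock. Throughout this section, batches are arbitrary.

### 4.1 Building blocks

We use two known locks. Both satisfy ME, SF, BCSR, BE and BR under individual crashes. They therefore do so under batch failures, since a batch can be simulated by consecutive individual crashes.

- **Arbitrator** ([9, Section 3.1], as used in [5]). This lock has a left and a right port and costs $O(1)$ RMRs per passage. Any process may use it, provided that each request keeps the same port and each port has at most one pending request.
- **Base lock** [10]. This is an $n$-process lock costing at most $T(n)=O(\log n/\log\log n)$ RMRs per passage.

Let $m=\lceil T(n)\rceil$. Let $L_1,\dots,L_m$ be arbitrators and let $L_{m+1}$ be the base lock. Each level $j\le m$ also has a *queue*, a *slot* and an *epoch counter*.

### 4.2 The execution flow

A process starts at level 1. In an *attempt* at level $j$, it reads the epoch, joins the queue and waits for its predecessor. It then tries at most three times to take the slot. If the epoch changes or the tries run out, the attempt is lost, and the process makes sure that the epoch it read is over.

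A process that loses two attempts moves up one level, leaving its second node in the queue. A process that takes the slot of level $\ell$, or reaches level $\ell=m+1$, is *admitted*. It then acquires $L_\ell,L_{\ell-1},\dots,L_1$ and enters the CS. It uses the left port of $L_\ell$ if $\ell\le m$, and the right port of every later arbitrator.

A process that crashes before being admitted releases all its nodes and starts again from level 1. This can let several processes through one queue. The crash responsible may be very old, because its victim may be slow to restart. The epochs and the second attempt prevent such old crashes from moving a newcomer up.

In Algorithm 1, `new` returns a never-used record local to the caller. It can be implemented with a persistent per-process counter that is advanced before the record is used. The operation `ring(b)` sets the bell `b` to true, unless `b` is null. The operation `await b` spins until the bell is true.

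**Algorithm 1.** H-Lock, code for process $p_i$.

```
records
  Bell:  a boolean, initially false
  Node:  done (initially false), bell (initially null)
  Entry: holder (a Node), bell (a Bell or null); immutable

shared variables for each level j ≤ m
  tail[j]   initially dummy[j], a Node with done = true
  slot[j]   initially Entry(dummy[j], null)
  epoch[j]  initially 0

shared variables local to p_i
  level[i]    initially 0
  admitted[i] initially false
  mine[i][j]  initially dummy[j]

Function Attempt(j)
 1   e ← epoch[j]
 2   u ← new Node;  mine[i][j] ← u
 3   v ← FAS(tail[j], u)
 4   b ← new Bell;  v.bell ← b
 5   if not v.done then await b
 6   repeat three times
 7       y ← slot[j]
 8       if epoch[j] ≠ e then break
 9       ring(y.bell)
10       if y.holder.done then
11           if CAS(slot[j], y, new Entry(u, null)) then return true
         else
12           b ← new Bell
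13           if CAS(slot[j], y, new Entry(y.holder, b)) then
14               if not y.holder.done then await b
15   CAS(epoch[j], e, e+1);  return false

Function Release(j)
16   u ← mine[i][j];  u.done ← true
17   ring(u.bell)
18   y ← slot[j];  if y.holder = u then ring(y.bell)

Function Retreat()
19   while level[i] > 0 do
20       if level[i] ≤ m then Release(level[i])
21       level[i] ← level[i] − 1

Function Recover()
22   if not admitted[i] then Retreat()

Function Enter()
23   if not admitted[i] then
24       for j ← 1 to m+1 do
25           level[i] ← j
26           if j = m+1 or else Attempt(j) then break
27           Release(j)
28           if Attempt(j) then break
29       admitted[i] ← true
30   for j ← level[i] down to 1 do acquire L_j

Function Exit()
31   for j ← 1 to level[i] do release L_j
32   admitted[i] ← false
33   Retreat()
```

### 4.3 Correctness proof

A node is *enqueued* when its owner executes line 3. The nodes of a queue are ordered by these steps, so line 3 returns the *predecessor* of the node. A node is *done* if its `done` field is true. Apart from the dummies, a node becomes done only when its owner executes line 16. A done node stays done.

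**Lemma 4.1.** *Every arbitrator is used according to its port rules.*

*Proof.* While `admitted[i]` is true, `level[i]` does not change. The flag is cleared only after line 31 has completed. Hence every request on an arbitrator keeps its port.

Suppose that $p_i$ is admitted at level $j\le m$. Then it installed `mine[i][j]` as the holder at line 11, and it does not release this node before line 32. The holder changes only at line 11, and only if the previous holder is done. So at most one process at a time is admitted at level $j$. This settles the left port of $L_j$.

A process has a pending request on the right port of $L_j$ only while it holds $L_{j+1}$. The lock $L_{m+1}$ has at most one holder. By downward induction on $j$, the right port of $L_j$ has at most one pending request, and $L_j$ has at most one holder. ∎

**Theorem 4.2.** *H-Lock satisfies ME, BCSR, BE and BR.*

*Proof.* A process in the CS holds $L_1$, which gives ME. A process that crashes in the CS remains admitted and goes directly to line 30. There it reenters each component lock in a bounded number of steps, which gives BCSR. `Retreat` never waits and the component locks have BE, which gives BR and BE. ∎

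**Theorem 4.3.** *H-Lock satisfies SF.*

*Proof.* Fix a fair history with finitely many failures.

*Component locks.* A process with a pending request on $L_j$ holds all the component locks that it acquired before $L_j$. After a crash, it therefore returns to $L_j$ in a bounded number of steps. The CS of $L_1$ is the CS of H-Lock, and a CS of $L_{j+1}$ consists of a passage of $L_j$. By induction on $j$, the history is fair for $L_j$, and every request on $L_j$ is satisfied. Hence every admitted process eventually executes line 32 and then completes `Retreat`, at line 33 or, after a crash, at line 22.

Call a node *retired* if it is a dummy or some `Release` of it has run to completion. A process overwrites `mine[i][j]`, or lowers `level[i]` below $j$, only when the node stored there is retired. It follows that:

$(*)$ An enqueued node is eventually retired if its owner is later admitted or later crashes.

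*Waiting for the slot.* Suppose that $p$ waits at line 14. It has installed an entry $(w,b)$ and has then seen that $w$ is not done. The owner of $w$ won an attempt with $w$, so it is next admitted or crashes. By $(*)$, $w$ is eventually retired. The `Release` that retires $w$ executes line 18 after $p$'s CAS. If it finds $p$'s entry, it rings $b$. Otherwise that entry has been replaced, and the process that replaced it rang $b$ at line 9. So every wait at line 14 ends.

*Waiting in a queue.* A process waiting at line 5 wrote `v.bell` before $v$ was done. If $v$ is ever retired, line 17 wakes this process. It remains to show that every enqueued node is retired.

Suppose not. Let $j$ be the highest level with an enqueued node that is never retired, and let $u$ be the first such node in queue $j$. By $(*)$, the owner of $u$ is never admitted afterwards and never crashes. So it waits forever at line 5, either for the predecessor of $u$ or for a node of a higher level. By the choice of $u$, that node is eventually retired, a contradiction.

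All waits therefore end. After the last failure, every process with a pending request completes its passage. ∎

### 4.4 Complexity analysis

A process is *at level $j$* from the time it writes $j$ at line 25 until it writes $j+1$ there, executes line 29, or crashes.

An enqueued node is *abandoned* if its owner crashes after line 3 and before completing line 5 of that attempt. A node is a *head* if its owner has completed line 5 with it and it is not done.

**Lemma 4.4.** *Suppose that $u$ precedes $w$ in queue $j$ and both are heads at some time. Then some failure abandons a node strictly between them. This failure crashes a process at level $j$. It occurs after $u$ is enqueued and before the owner of $w$ completes line 5 with $w$.*

*Proof.* A process completes line 5 only when its predecessor is done, because the bell of line 4 is rung only at line 17. Hence, if an enqueued node is done and not abandoned, its predecessor is done.

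Let $t$ be the time at which the owner of $w$ completes line 5. At time $t$, the predecessor of $w$ is done and $u$ is not. Walking backwards from the predecessor of $w$, we must therefore meet a node $z$ after $u$ that is abandoned and is done at time $t$. The failure that abandons $z$ follows the enqueuing of $z$ and precedes the step that makes $z$ done. ∎

*Epoch $e$* of level $j$ is the period during which `epoch[j]` equals $e$. The counter never decreases.

**Lemma 4.5.** *If an epoch of level $j$ ends, then a process at level $j$ crashed during that epoch.*

*Proof.* Suppose that $p$ ends epoch $e$ at line 15, at time $t_1$. Let $t_0$ be the time at which $p$ completed line 5 of the same attempt. The epoch equals $e$ from $p$'s line 1 until $t_1$. So $p$ never leaves the loop at line 8, and it completes three iterations without taking the slot.

We claim that, between $t_0$ and $t_1$, some other process executes line 8 at level $j$ and finds its epoch unchanged.

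Suppose not. Then every CAS on `slot[j]` by another process in this period uses a value that was read before $t_0$. Entries are never reused, so such a CAS can succeed only as the first change to the slot after $t_0$. After $p$'s first CAS on the slot, successful or not, that first change has occurred. From then until $t_1$, only $p$ changes the slot, and its CAS instructions succeed.

Since $p$ does not take the slot in its second iteration, it installs an entry $(w,b)$ at line 13. No other process rings $b$ at line 9 before $t_1$, because it would first have to read this entry and pass line 8. Line 18 rings $b$ only if $w$ is done. So $w$ is done when $p$ finishes its second iteration. In its third iteration, $p$ then takes the slot at line 11. This contradiction proves the claim.

Let $q$ be the process given by the claim. It also read $e$ at line 1. When $q$ passes line 8, the nodes of $p$ and $q$ are both heads, and both were enqueued during epoch $e$. Lemma 4.4 gives the required crash. ∎

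**Lemma 4.6.** *If a process moves from level $j$ to level $j+1$, then during that stay at level $j$ it survived a failure that crashed another process at level $j$.*

*Proof.* The process loses two attempts, with epochs $e_1$ and $e_2$. After line 15 of the first attempt the counter exceeds $e_1$, so $e_2>e_1$. Thus epoch $e_2$ begins after the process arrives at level $j$. It is over by the end of the second attempt. Apply Lemma 4.5 to this epoch. The process itself does not crash during its stay, since a crash would end the stay. ∎

The next lemma connects levels to height.

**Lemma 4.7.** *Suppose that $p$ reaches level $x$ in some passage. Then there are distinct processes $q_1,\dots,q_x$ with $q_x=p$, and times $t_1<\dots<t_x$ in that passage, such that:*

*(a) at time $t_j$, each of $q_j,\dots,q_x$ is at level $j$ or higher;*

*(b) for $j<x$, the event immediately after $t_j$ is a failure that crashes $q_j$ and none of $q_{j+1},\dots,q_x$.*

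*Proof.* Let $t_x$ be a time at which $p$ is at level $x$. We choose the other processes and times by backward induction.

Suppose that $t_{j+1}$ and $q_{j+1},\dots,q_x$ have been chosen. At time $t_{j+1}$, each of these processes has already moved from level $j$ to level $j+1$ in its current passage. For each of them, Lemma 4.6 gives a failure during its stay at level $j$. Let $f$ be the latest of these failures. Let $t_j$ be the time just before $f$, and let $q_j$ be a process at level $j$ that $f$ crashes.

Each of $q_{j+1},\dots,q_x$ arrived at level $j$ before $f$. None of them crashes or is admitted between that arrival and $t_{j+1}$, which is later than $f$. So they are all at level $j$ or higher at time $t_j$, and they all survive $f$. In particular, $q_j$ differs from each of them. ∎

For the bound in terms of the number of failures, divide the recent failures of a super-passage into two groups in any way. Let $F_b$ be the number of failures in the first group. Let $F$ be the total number of crashes of non-idle processes caused by the second group.

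**Lemma 4.8.** *If a process reaches level $x$ in the super-passage, then $x\le 3+4F_b+\sqrt{2F}$.*

*Proof.* Take the processes and times of Lemma 4.7, and let $2\le j\le x$. At time $t_j$, each of $q_j,\dots,q_x$ owns a head in queue $j-1$, namely the node of its second attempt there. List these $x-j+1$ heads in queue order, and call each consecutive pair $(u,w)$ a *gap*. Over all $j$, there are $(x-1)(x-2)/2$ gaps.

Charge each gap to the failure given by Lemma 4.4. The request of the owner of $u$ is pending from before this failure until $t_j$, so the failure is recent. Different gaps contain different abandoned nodes, and the crash of one process abandons at most one node. Hence the second group receives at most $F$ charges.

Next, no failure $f$ receives more than $2x$ charges. Consider a gap $(u,w)$ charged to $f$.

- If $w$ was enqueued before $f$, then at the time of $f$ its owner has executed line 3 with $w$ and has not completed line 5. Each of $q_1,\dots,q_x$ has at most one such node, so there are at most $x$ of these gaps.
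- Otherwise $u$ was enqueued before $f$ and $w$ after it. Each queue has at most one such gap, so there are at most $x$ of these as well.

Thus $(x-1)(x-2)/2\le F+2xF_b$. This gives $x(x-3-4F_b)\le 2F$, and the bound follows. ∎

**Lemma 4.9.** *If $x$ is the highest level that a process reaches in a super-passage, then each passage of that super-passage incurs $O(x)$ RMRs.*

*Proof.* A bell is local to its waiter in the DSM model. In the CC model, the first write to a published bell ends the wait. So each `await` costs $O(1)$ RMRs, and so does each call of `Attempt` or `Release`.

The variable `level[i]` is 0 when the super-passage starts and never exceeds $x$. A passage therefore makes $O(x)$ such calls and uses at most $x$ arbitrators. It uses the base lock only if $x=m+1>T(n)$. ∎

**Theorem 4.10 (H-Lock adapts to height).** *Under arbitrary failures, H-Lock satisfies ME, SF, BCSR, BE and BR. Consider a super-passage with point contention $c$. Let $h$ be the height of the family of batches that crash during it, and let $F_b$ and $F$ be as above. Then each of its passages incurs*
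$$O\big(\min\{h,\ c,\ 1+F_b+\sqrt F,\ \log n/\log\log n\}\big)$$
*RMRs. In particular, $\mathrm{rmr}(\mathcal B)=O(h(\mathcal B))$ for every failure model $\mathcal B$.*

*Proof.* Correctness is given by Theorems 4.2 and 4.3. By Lemma 4.9, it suffices to bound the highest level $x$. Lemma 4.7(b) gives $x\le h$. Lemma 4.7(a) with $j=1$ gives $x\le c$. Lemma 4.8 gives the third bound, and $x\le m+1$ gives the fourth. ∎

## 5 Lower Bounds

Fix a failure model $\mathcal B$ and an algorithm, in the model of Section 2, that satisfies ME and SF in all $\mathcal B$-histories. Suppose that it incurs at most $R$ RMRs per passage. We apply this bound only to the histories that we construct.

We follow the method of Chan and Woelfel [2]. It keeps a set of processes unaware of one another, and hides their steps behind the steps of helpers that then crash. In our setting, the helpers can be crashed only by batches of $\mathcal B$, and these batches must spare the hidden processes.

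### 5.1 Hidden sets of processes

A step of $p$ is *quiet* if it accesses no shared variable, accesses a variable local to $p$, or reads a variable that $p$ has accessed before. Every other step is *loud*. A loud step is an RMR in both memory models.

**Definition 5.1 (hidden set).** A set $A$ of processes is *$k$-hidden* if there is a memory state $M$ and, for each $p\in A$, a private state $s_p$, sets of variables $W_p$ and $K_p$, and an assignment $M_p$ of values to $W_p$, such that the following hold.

1. $W_p$ contains all variables local to $p$, and $W_p\cap(W_q\cup K_q)=\emptyset$ for distinct $p,q\in A$.
2. For every $S\subseteq A$ there is a finite $\mathcal B$-history $H_S$ at the end of which:
   - every process outside $S$ is idle;
   - every $p\in S$ is in state $s_p$, is in its first passage, and has not entered the CS;
   - every $p\in S$ has taken exactly $k$ loud steps, and $K_p$ is the set of variables that these steps accessed;
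   - memory agrees with $M_p$ on $W_p$ for each $p\in S$, and with $M$ everywhere else.

Note that $|K_p|\le k$, and that subsets of a $k$-hidden set are $k$-hidden. Every set is $0$-hidden: let $W_p$ consist of the variables local to $p$, and let the members of $S$ simply leave the NCS in $H_S$. A nonempty $(R+1)$-hidden set would contradict the choice of $R$.

A hidden set is *poised* if the next step of each member $p$ is loud. We then write $v_p$ for the variable of that step.

**Lemma 5.2.** *Every $k$-hidden set $A$ has a poised $k$-hidden subset that omits at most one member of $A$.*

*Proof.* Run $p\in A$ alone after $H_{\{p\}}$. By SF, it eventually enters the CS. Stop it at that point or just before its next loud step, whichever comes first.

These quiet steps access only $W_p\cup K_p$ and modify only $W_p$. By condition 1, the quiet steps of all $p\in S$ can be appended to $H_S$, and each process behaves as it does alone. By ME, at most one member of $A$ enters the CS in this way. Discard that member, and update $s_p$ and $M_p$ for the others. ∎

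Let $A$ be poised and $k$-hidden. For $p\in A$, define
$$\Lambda(p)=\{v_p\}\cup K_p\cup\{v_q: q\in A,\ v_p\in W_q\}.$$
The sets $W_q$ are disjoint, so $|\Lambda(p)|\le k+2$. Call $Y\subseteq A$ *clean* if $v_q\notin\Lambda(p)$ for all distinct $p,q\in Y$.

**Lemma 5.3.** *Every clean set $Y$ is $(k+1)$-hidden.*

*Proof.* For distinct $p,q\in Y$, cleanness gives $v_p\notin W_q\cup K_q\cup\{v_q\}$. For $S\subseteq Y$, append the next step of each $p\in S$ to $H_S$. The response and the effect of this step do not depend on $S$. Add $v_p$ to $W_p$ and $K_p$, and update $s_p$ and $M_p$. Both conditions of Definition 5.1 are preserved. ∎

Now consider processes that are poised on one variable $v$. We divide their instructions into four *types*:

1. a read, or a CAS that would leave the value $M(v)$ unchanged;
2. a CAS that would change the value $M(v)$;
3. a write or an FAS;
4. an FAI.

**Lemma 5.4.** *Let $A$ be poised and $k$-hidden. Let $Z\subseteq A$ consist of processes poised to apply instructions of one type to one variable $v$, with $v\notin W_p$ for all $p\in Z$. Let $D\subseteq Z$ have $d\ge1$ members. Then there is a set $U$ of at most $Rd$ processes with the following property.*

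*Suppose that $Y\subseteq Z\setminus(D\cup U)$ has $d$ members, and that some batches of $\mathcal B$ have a union that contains $D$ and is disjoint from $Y$. Then $Y$ is $(k+1)$-hidden, and the new histories contain one additional failure for each of these batches.*

*Proof.* Write $D=\{\alpha_1,\dots,\alpha_d\}$. Given $Y=\{\beta_1,\dots,\beta_d\}\subseteq Z\setminus D$ and $S\subseteq Y$, note that $v$ holds $M(v)$ at the end of $H_{S\cup D}$. Extend this history according to the type.

1. Each member of $S$ takes its step.
2. First $\alpha_1$ takes its step. Then each member of $S$ takes its step, and its CAS fails.
3. For $a=1,\dots,d$: first $\beta_a$ takes its step if $\beta_a\in S$, and then $\alpha_a$ takes its step.
4. For $a=1,\dots,d$: $\beta_a$ takes its step if $\beta_a\in S$, and otherwise $\alpha_a$ takes its step.

In each case, the response received by $\beta_a\in S$ does not depend on $S$. The final value of $v$ depends on neither $S$ nor $Y$. Let $M^*$ be the resulting memory state for $S=\emptyset$, which does not depend on $Y$. For general $S$, the resulting state differs from $M^*$ only on the sets $W_p$ with $p\in S$.

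We now define $U$. If the batches of $\mathcal B$ do not cover $D$, there is nothing to prove. Otherwise take the extension for $S=\emptyset$ and crash all members of $D$ using batches of $\mathcal B$. Let the members of $D$ restart and take steps in round-robin order, each stopping when its request is satisfied. By SF, this run $\rho$ is finite. The crashes reset all private states in $D$, so $\rho$ is determined by $M^*$ and $D$.

Let $U$ be the set of all $p\in Z\setminus D$ such that $\rho$ accesses a variable of $W_p$. Each $\alpha\in D$ executes one passage in $\rho$. It accesses at most $R$ variables outside $W_\alpha\cup K_\alpha\cup\{v\}$, because its first access to each of them is loud. For $p\in Z\setminus D$, the sets $W_p$ are pairwise disjoint and avoid $W_\alpha\cup K_\alpha\cup\{v\}$. Hence $|U|\le Rd$.

Finally, let $Y$ and the batches be as in the statement. For each $S\subseteq Y$, follow the extension above by one failure for each batch, and then by $\rho$. The failures reset $D$, spare $S$, and leave all other processes idle. The run $\rho$ avoids every $W_p$ with $p\in S$, so it proceeds exactly as for $S=\emptyset$. It leaves the members of $D$ idle.

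Take as the new $M$ the final memory state for $S=\emptyset$. For $p\in Y$, add $v$ to $K_p$, update $s_p$, and keep $W_p$ and $M_p$. Condition 2 now holds with $k+1$. Condition 1 holds because $v\notin W_p$ for all $p\in Y$. ∎

### 5.2 A lower bound for every failure model

**Theorem 5.5.** *Let $\mathcal B$ have height $h$. Suppose that a deterministic algorithm using read, write, CAS, FAS and FAI satisfies ME and SF, with at most $R$ RMRs per passage, in all $\mathcal B$-histories. Then*
$$h<\big(8(R+2)^2\big)^{2^{R+1}}.$$
*Consequently, $\mathrm{rmr}(\mathcal B)\ge(1-o(1))\log_2\log_2 h$ as $h\to\infty$.*

*Proof.* Take $q_1,\dots,q_h$ and $B_1,\dots,B_{h-1}$ from Definition 3.1, and put $\gamma=8(R+2)^2$. We claim that, for $k\le R$ and $d\ge1$, every $k$-hidden subset of $\{q_1,\dots,q_h\}$ with at least $\gamma d^2$ members contains a $(k+1)$-hidden set with $d$ members.

By Lemma 5.2, there is a poised subset with at least $\gamma d^2-1$ members. There are two cases.

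*Case 1: more than $4(R+2)d$ members are poised on one variable $v$.* At most one of them has $v\in W_p$. Among the others, a set $Z$ of at least $(R+2)d$ members have instructions of the same type. Let $D$ consist of the $d$ members of $Z$ that come first in the order $q_1,\dots,q_h$, and let $q_a$ be the last member of $D$. Take $U$ from Lemma 5.4, and choose $Y\subseteq Z\setminus(D\cup U)$ with $d$ members. All members of $Y$ come after $q_a$. So $B_1\cup\dots\cup B_a$ contains $D$ and is disjoint from $Y$. By Lemma 5.4, $Y$ is $(k+1)$-hidden.

*Case 2: at most $4(R+2)d$ members are poised on each variable.* Then the members are poised on at least $2(R+2)d$ distinct variables. Choose one member for each of these variables. Join two chosen members $p$ and $q$ if $v_q\in\Lambda(p)$ or $v_p\in\Lambda(q)$. Each list $\Lambda(p)$ accounts for at most $k+1\le R+1$ edges, so the average degree is at most $2R+2$. By Turán's theorem, there is an independent set with at least $2(R+2)d/(2R+3)\ge d$ members. This set is clean, and Lemma 5.3 applies.

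This proves the claim. Now let $N_k=\gamma^{2^{R+1-k}-1}$, so that $N_k=\gamma N_{k+1}^2$ and $N_{R+1}=1$. If $h\ge N_0$, then $R+1$ applications of the claim give a nonempty $(R+1)$-hidden set, which is impossible. Hence $h<N_0$. Taking logarithms twice gives the last assertion. ∎

### 5.3 Failure models of linear complexity

We next construct failure models in which each additional loud step costs only one unit of height. We need a system of almost disjoint sets in which every coloring has a set that is either monochromatic or clean. The following lemma is a variant of the selective hypergraphs of Nešetřil and Rödl [15].

**Lemma 5.6.** *Let $d,\lambda\ge1$ be integers and let $\varepsilon=1/(2\lambda d^2)$. For all sufficiently large $N$, a set of $N$ points has a family of $d$-element subsets, called blocks, with the following properties.*

*(a) Distinct blocks share at most two points.*

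*(b) Every set of at least $\varepsilon N/5$ points contains a block.*

*(c) Suppose that the points are colored with each color used at most $\varepsilon N$ times, that each point has a list of at most $\lambda$ colors, and that one point is marked. Then some block avoids the marked point and has no member whose color is on the list of another member.*

*Proof.* Draw $\lceil N^{5/4}\rceil$ subsets of size $d$ independently and uniformly. Constants below depend on $d$ and $\lambda$. Two draws share three points with probability $O(N^{-3})$, so (a) fails with probability $O(N^{-1/2})$.

For a fixed set in (b), one draw lies inside it with probability at least some constant $\delta>0$. For fixed data in (c), one draw has a member whose color is on the list of another member with probability at most
$$d(d-1)\,\frac{\lambda\varepsilon N}{N-1}\le\frac12 .$$
It contains the marked point with probability $d/N$. So for large $N$ it satisfies (c) with probability at least $1/3$.

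There are at most $2^N$ sets in (b). In (c), we may delete unused colors from the lists and name the remaining colors by $1,\dots,N$. This leaves $e^{O(N\log N)}$ choices of data. For each set or choice of data, all draws fail with probability $e^{-\Omega(N^{5/4})}$. A union bound completes the proof. ∎

**Theorem 5.7.** *For every $r\ge1$ there are a number of processes $n$ and a failure model $\mathcal B$ of height at most $r+2$ with the following property. Every deterministic algorithm using read, write, CAS, FAS and FAI that satisfies ME and SF in all $\mathcal B$-histories has a $\mathcal B$-history with at most $r$ failures in which some passage incurs at least $r$ RMRs.*

*Proof.* *The construction.* Let $X_0$ be a single point. Given $X_a$, apply Lemma 5.6 with $d=|X_a|$ and $\lambda=r+1$. Choose $N>d$ so large that also
$$(\varepsilon N-1)/4-rd\ \ge\ \varepsilon N/5 .$$
Let $X_{a+1}$ be the resulting set of $N$ points, and identify each of its blocks with $X_a$ by a fixed bijection.

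The processes are the points of $X_r$. The identifications give a tree of *copies*. Its root is $X_r$, and the children of a copy of $X_{a+1}$ are its blocks, which are copies of $X_a$. Let $\mathcal B$ consist of the complements in $X_r$ of all copies other than the root.

*The height.* Consider two copies, neither of which is an ancestor of the other. They lie in distinct blocks of a common ancestor, so they share at most two points. Hence every intersection of copies that has at least three points is itself a copy of some $X_a$ with $1\le a\le r$.

Each set in a chain of survivor sets is an intersection of copies, and the sets have distinct sizes. So a chain contains at most $r$ sets with three or more points, and at most two smaller sets. Thus $h(\mathcal B)\le r+2$.

*The lower bound.* Suppose that every passage in every $\mathcal B$-history with at most $r$ failures incurs at most $R=r-1$ RMRs. We show, for $k=0,\dots,r$, that some copy of $X_{r-k}$ is $k$-hidden by histories with at most $k$ failures. For $k=0$, take the root.

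Suppose that the statement holds for some $k<r$. Let $N$, $d$ and $\varepsilon$ be the parameters of the copy. Apply Lemma 5.2, which adds no failures. Give each remaining process $p$ the color $v_p$ and the list $\Lambda(p)$, which has at most $k+2\le\lambda$ elements. If a process was discarded, mark it and give it a new color and an empty list. Otherwise mark any process.

*Case 1: each color is used at most $\varepsilon N$ times.* Lemma 5.6(c) gives a clean block. By Lemma 5.3, this block is $(k+1)$-hidden, with no additional failures.

*Case 2: more than $\varepsilon N$ processes are poised on one variable $v$.* Omit the process with $v\in W_p$, if there is one, and keep the most frequent type of instruction. This gives a set $Z$ as in Lemma 5.4 with at least $(\varepsilon N-1)/4$ members. Choose any $D\subseteq Z$ with $d$ members, and take $U$ from that lemma. Then
$$|Z\setminus(D\cup U)|\ \ge\ (\varepsilon N-1)/4-rd\ \ge\ \varepsilon N/5 .$$
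By Lemma 5.6(b), $Z\setminus(D\cup U)$ contains a block $Y$. The single batch $X_r\setminus Y$ contains $D$ and is disjoint from $Y$. So $Y$ is $(k+1)$-hidden, with one additional failure.

For $k=r$, we obtain a process that takes $r$ loud steps in one passage of a history with at most $r$ failures. This contradicts the choice of $R$. ∎

These models satisfy $\mathrm{rmr}(\mathcal B)\ge r\ge h(\mathcal B)-2$, and by Theorem 4.10 their heights are unbounded. Hence no upper bound of the form $o(h)$ holds for all failure models. The limit of $r$ failures also shows that the term $F_b$ cannot be replaced by $o(F_b)$ in a bound that is independent of $n$.

### 5.4 The characterization

**Theorem 5.8.** *In the model of Section 2, a sequence of failure models $\mathcal B_n$ satisfies $\mathrm{rmr}(\mathcal B_n)=O(1)$ if and only if $h(\mathcal B_n)=O(1)$. In that case, H-Lock incurs $O(1)$ RMRs per passage.*

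*Proof.* If the heights are bounded, apply Theorem 4.10. If the RMR complexities are bounded, Theorem 5.5 bounds the heights. ∎

For example, batches are defined in [5] by a size threshold. If the possible batches are exactly the sets of at least $\tau$ processes, then the height is $n-\tau+1$. Constant RMR complexity is then possible if and only if $n-\tau=O(1)$.

## 6 Related Work

Golab and Ramaraju [9] formulated RME and solved it with $O(\log n)$ RMRs. Golab and Hendler [7] introduced the sub-logarithmic approach, and Jayanti, Jayanti and Joshi [10] obtained $O(\log n/\log\log n)$ in both memory models. Katzan and Morrison [14] achieved $O(\log_w n)$ using fetch-and-add on $w$-bit words. Their result shows that our lower bounds need some restriction on primitives or word size.

The closest algorithms are those of Dhoked and Mittal [5, 6], with RMR complexity $O(\min\{c,\sqrt{F+1},\log n/\log\log n\})$ under individual failures. We take from them the sequence of levels, the use of a queue that may let several processes through after a crash, and the chain of arbitrators. Lemma 4.8 extends their counting argument, and proves for H-Lock the batch bound that [5] states for its own lock. The lock of [6] also has bounded space and a stronger form of starvation freedom, which we do not claim. Our queue is of the kind introduced by Craig [3], and the bell handshake follows the Signal object of [10].

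For system-wide failures, Golab and Hendler [8] obtained $O(1)$ RMRs using epoch numbers supplied by the environment. Jayanti, Jayanti and Joshi [11], and Dhoked, Golab and Mittal [4], removed this assumption. Our second attempt is inspired by [11], where a process retries once when a sequence number advances. In H-Lock, an epoch is ended by a process that fails to take the slot, and losing twice serves as evidence of having survived a failure.

Chan and Woelfel [2], building on Anderson and Kim [1], proved the $\Omega(\log n/\log\log n)$ bound for individual crashes. The histories indexed by subsets in Definition 5.1, and the four ways of hiding a step in Lemma 5.4, are adapted from their proof. Their crashes also come in rounds, so the optimality of the term $F_b$ is essentially implicit there. The additional content of Theorem 5.7 is the bound on the height.

The theorem of [2] gives $\Omega(\log d/\log\log d)$ for any failure model with $d$ processes each of which can crash while the other $d-1$ survive. This covers the necessity of $n-\tau=O(1)$ in the threshold example. It gives no growing bound for the nested model, where $d=1$.

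Dependent failures have been described by set systems in work on consensus, for example by Junqueira and Marzullo [13]. We know of no earlier study of RMR complexity for general families of batches.

## 7 Conclusion and Future Work

For deterministic locks built from read, write, CAS, FAS and FAI on unbounded memory, bounded height is exactly the condition under which recovery can have constant cost. One lock attains constant cost in every such failure model, and remains worst-case optimal under individual crashes.

Height does not determine the complexity up to a constant factor. Individual crashes cost $\Theta(\log h/\log\log h)$, while the models of Theorem 5.7 cost $\Theta(h)$. We do not know whether any models of growing height meet the lower bound $\Omega(\log\log h)$. The nested model is the natural candidate. For failures that spare at most $s$ processes, a gap remains between $\Omega(\log s/\log\log s)$ and $O(s)$.

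Finally, H-Lock uses unbounded counters and never reclaims its records. We have not shown that the same bounds can be achieved in bounded space.

## References

[1] J. H. Anderson and Y.-J. Kim. An improved lower bound for the time complexity of mutual exclusion. *Distributed Computing* 15, 2002.

[2] D. Y. C. Chan and P. Woelfel. Tight lower bounds for the RMR complexity of recoverable mutual exclusion. PODC 2021. arXiv:2106.03185.

[3] T. S. Craig. Building FIFO and priority-queuing spin locks from atomic swap. Technical report, University of Washington, 1993.

[4] S. Dhoked, W. Golab and N. Mittal. Modular recoverable mutual exclusion under system-wide failures. DISC 2023.

[5] S. Dhoked and N. Mittal. An adaptive approach to recoverable mutual exclusion. PODC 2020. Full version: arXiv:2006.07086.

[6] S. Dhoked and N. Mittal. Adaptive and fair transformation for recoverable mutual exclusion. arXiv:2110.08308, 2021.

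[7] W. Golab and D. Hendler. Recoverable mutual exclusion in sub-logarithmic time. PODC 2017.

[8] W. Golab and D. Hendler. Recoverable mutual exclusion under system-wide failures. PODC 2018.

[9] W. Golab and A. Ramaraju. Recoverable mutual exclusion. *Distributed Computing* 32, 2019.

[10] P. Jayanti, S. Jayanti and A. Joshi. A recoverable mutex algorithm with sub-logarithmic RMR on both CC and DSM. PODC 2019. arXiv:1904.02124.

[11] P. Jayanti, S. Jayanti and A. Joshi. Constant RMR recoverable mutex under system-wide crashes. arXiv:2302.00748, 2023.

[12] P. Jayanti and A. Joshi. Recoverable FCFS mutual exclusion with wait-free recovery. DISC 2017.

[13] F. Junqueira and K. Marzullo. Synchronous consensus for dependent process failures. ICDCS 2003.

[14] D. Katzan and A. Morrison. Recoverable, abortable, and adaptive mutual exclusion with sublogarithmic RMR complexity. OPODIS 2020. arXiv:2011.07622.

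[15] J. Nešetřil and V. Rödl. Selective graphs and hypergraphs. *Annals of Discrete Mathematics* 3, 1978.
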